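# Short Proofs of the Limit Bounds for Reversible Markov Processes, with Exact Cheeger's Constants on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Yuen bounded the $L^2$ convergence rate of a reversible Markov process by small-time limits of Cheeger's constants and, on $\mathbb{R}^n$ under regularity conditions on the paths, of path constants. We give short, complete proofs of these bounds along classical lines. We then replace the longest argument of that work, which shows that the half circle attains the Cheeger's constant of a circular random walk with a symmetric decreasing step density. Our proof integrates one triangle inequality and needs no rearrangement, discretization or graph theory. It also gives the exact limit Cheeger's constants of Brownian motion on a circle and on an interval with reflecting boundaries.

## 1 Introduction

Cheeger's constants and paths are two standard tools for bounding the spectral gap of a Markov chain. For the former, see Cheeger [4], Sinclair and Jerrum [17] and Lawler and Sokal [11]. For the latter, see Jerrum and Sinclair [10], Diaconis and Stroock [5], Sinclair [16] and, on $\mathbb{R}^n$, Yuen [18].

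Yuen [19] carried both tools over to continuous time. The resulting *limit path bounds* and *limit Cheeger's bounds* ([19], Theorems 2.1 and 2.2) are deduced there from theorems quoted from [11] and [18]. Most of the work in [19] goes into evaluating the limit Cheeger's bound on the circle (Theorem 3.10 there), which requires an infimum over all sets to be exchanged with a limit in time. That proof has four stages:

1. A counting theorem of Lehman on cycles.
2. A discrete approximation and a stochastic ordering, which reduce the problem to arcs.
3. A second discretization, which compares arcs of different lengths.
4. An asymptotic computation for finite unions of intervals.

The reduction to arcs also follows from the rearrangement inequality on the circle of Baernstein and Taylor [1] and Friedberg and Luttinger [7]; see [3] for a recent account. For related results on intervals, see Jarner and Yuen [9].

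We prove all three theorems without quoting any of these results. Section 2 treats the two general bounds. The arguments there are the classical ones, reduced to one chain of inequalities and one substitution, and we claim no new idea for them.

The new simplification is in Section 3, where Lemma 3.1 replaces all four stages. The probability of leaving a set under a rotation is a subadditive function of the angle, and its mean is known. These two facts compare every set directly with the half circle.

The ingredients of that lemma have a history. In finite groups, the same function and its subadditivity go back to Erdős and Heilbronn [6] and Olson [14]; see Lev [12]. Integrating subadditivity gives known inequalities of Hermite–Hadamard type; see [8]. Translations at different scales are compared in the nonlocal Poincaré inequalities of Bourgain, Brezis and Mironescu [2] and Ponce [15]. We have not found these ingredients used to obtain the exact Cheeger's constant.

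### 1.1 Basic Notations

Let $P^t$ be a Markov semigroup on a measurable space $S$, reversible with respect to a probability measure $\pi$. Norms and variances refer to $\pi$. For fixed $t>0$, let $(X,Y)$ have the law $\pi(dx)P^t(x,dy)$. By reversibility, $(Y,X)$ has the same law. Put

$$\mathcal E_t(f)=(f,(I-P^t)f)=\tfrac12\,\mathbb E\,(f(X)-f(Y))^2,\qquad 
\lambda_t=\inf_{\operatorname{Var}f>0}\frac{\mathcal E_t(f)}{\operatorname{Var}f},\qquad 
c=\limsup_{t\to0}\frac{\lambda_t}{t}.$$

The flow out of a measurable set $A$ is $\Phi_t(A)=\Pr(X\in A,\,Y\notin A)$. Define

$$k_t(A)=\frac{\Phi_t(A)}{\pi(A)\pi(A^c)},\qquad h_t(A)=\frac{\Phi_t(A)}{\pi(A)}.$$

The Cheeger's constants are $k_t=\inf_{0<\pi(A)<1}k_t(A)$ and $h_t=\inf_{0<\pi(A)\le1/2}h_t(A)$. Since $\pi(A^c)\ge\frac12$ in the second infimum,

$$k_t\le 2h_t. \tag{1}$$

For a discrete-time chain we drop the subscript $t$.

Let $M_t>0$ satisfy $P^t(x,\{x\}^c)\le M_t$ for $\pi$-almost every $x$, and put

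$$k_0=\limsup_{t\to0}\frac{k_t}{\sqrt{M_tt}},\qquad h_0=\limsup_{t\to0}\frac{h_t}{\sqrt{M_tt}}.$$

As in [19], the *$k$-condition* is the equality $k_0=\inf_A\limsup_{t\to0}k_t(A)/\sqrt{M_tt}$. The *$h$-condition* is the same equality for $h$. In both, the inequality "$\le$" is automatic.

### 1.2 $L^2$ Convergence

The operator $P^s=(P^{s/2})^2$ is a nonnegative self-adjoint contraction, so its norm on functions of mean zero is $1-\lambda_s\le e^{-\lambda_s}$. The norm of $P^t$ on these functions is therefore at most $\exp(-\lambda_s\lfloor t/s\rfloor)$. Letting $s\to0$ along a sequence with $\lambda_s/s\to c$, we get

$$\|P^tf\|_2\le e^{-ct}\|f\|_2\qquad\text{if }\textstyle\int f\,d\pi=0.$$

Taking $f=d\mu/d\pi-1$ shows that a lower bound on $c$ is a rate of convergence for every initial law $\mu$ with a density in $L^2(\pi)$.

## 2 The Limit Bounds

### 2.1 Limit Cheeger's Bounds

**Theorem 2.1** ([19], Theorem 2.2). *For a reversible Markov process and every $t>0$,*

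$$\lambda_t\ge\frac{h_t^2}{2M_t}\ge\frac{k_t^2}{8M_t}. \tag{2}$$

*Hence $c\ge h_0^2/2\ge k_0^2/8$.*

**Proof.** Let $f\in L^2(\pi)$ be nonconstant. Subtracting a constant changes neither $\mathcal E_t(f)$ nor $\operatorname{Var}f$, so we may assume that $0$ is a median of $f$. Put $A_s=\{f>s\}$ for $s>0$ and $A_s=\{f<s\}$ for $s<0$. Then $\pi(A_s)\le\frac12$ and $f^2=\int_{\mathbb R}2|s|1_{A_s}\,ds$.

Let $I$ be the closed interval with end points $f(X)$ and $f(Y)$. If exactly one of $X,Y$ lies in $A_s$, then $s\in I$. So

$$2h_t\pi(A_s)\le2\Phi_t(A_s)\le\Pr(s\in I).$$

Multiply by $|s|$ and integrate. The convexity of $|s|$ and the Cauchy–Schwarz inequality give

$$h_t\|f\|_2^2\le\mathbb E\int_I|s|\,ds
\le\mathbb E\Big[|f(X)-f(Y)|\,\frac{|f(X)|+|f(Y)|}{2}\Big]
\le\sqrt{2\mathcal E_t(f)}\,\sqrt{M_t}\,\|f\|_2 .$$

In the last step, only the event $B=\{f(X)\ne f(Y)\}$ contributes, and by symmetry

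$$\mathbb E\Big[\Big(\frac{|f(X)|+|f(Y)|}{2}\Big)^2;B\Big]\le\mathbb E[f(X)^2;B]\le M_t\|f\|_2^2.$$

As $\|f\|_2^2\ge\operatorname{Var}f$, the first inequality in (2) follows. The second follows from (1). Finally, divide by $t$ and take the upper limit. Q.E.D.

**Remark.** The use of level sets is that of [4], [11] and [17], and centering at a median is standard; see the survey [13].

### 2.2 Limit Path Bounds

Suppose now that $\pi(dx)=q(x)dx$ on $S=\{q>0\}\subset\mathbb R^n$ and that $P^t(x,dy)=\alpha_t(x)\delta_x(dy)+p^t(x,y)dy$. For an edge $e=(u,v)$, write $Q_t(e)=q(u)p^t(u,v)$.

A *set of paths* at time $t$ assigns to each pair $x,y\in S$, measurably, a finite sequence $\gamma_{xy}$ in $S$ from $x$ to $y$ whose edges all satisfy $Q_t(e)>0$. Put $\|\gamma_{xy}\|_\epsilon=\sum_{e\in\gamma_{xy}}Q_t(e)^{-2\epsilon}$.

The two regularity conditions of [19] differ only in which edges of a path are *counted*.

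- In the first condition, every edge is counted.
- In the second, an edge of $\gamma_{xy}$ is counted if it is the first exit of $\gamma_{xy}$ from some set $A$ with $x\in A$, $y\notin A$ and $0<\pi(A)<1$.

Let $W_{bi}$ be the set of counted $i$th edges of paths with $b$ steps. Each condition requires that $e\in W_{bi}$ determine the end points $(x,y)=G_{bi}(e)$ of its path, and that $G_{bi}$ be a one-to-one change of variables, with Jacobian $J_{bi}$.

We take "change of variables" to include the validity of the substitution formula. This is left implicit in [19], where only almost everywhere smoothness is spelled out. It holds, for example, when $G_{bi}$ extends to a $C^1$ or locally Lipschitz bijection of open sets.

For a weight $w(x,y)\ge0$, the load on an edge is

$$\Lambda_w(e)=\sum_{b,i:\;e\in W_{bi}}w(x,y)\,q(x)q(y)\,|J_{bi}(e)|,\qquad (x,y)=G_{bi}(e).$$

With essential suprema taken over edges with respect to Lebesgue measure, the geometric constants of [19] are

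$$k_{\epsilon,t}=\operatorname{ess\,sup}\,Q_t^{2\epsilon-1}\Lambda_{w}\quad\text{for }w(x,y)=\|\gamma_{xy}\|_\epsilon,
\qquad K_t=\operatorname{ess\,sup}\,Q_t^{-1}\Lambda_1 .$$

**Theorem 2.2** ([19], Theorem 2.1). *For the process above, suppose that a set of paths is given for every sufficiently small $t>0$.*

*(a) If these satisfy the first regularity condition, then for every $\epsilon\in\mathbb R$,*

$$c\ge\frac1{\liminf_{t\to0}k_{\epsilon,t}\,t}.$$

*(b) If they satisfy the second regularity condition, then*

$$c\ge\frac1{8\liminf_{t\to0}K_t^2M_t\,t}.$$

**Proof.** Let $\varphi\ge0$ be a measurable function of edges. Splitting according to $(b,i)$ and substituting $(x,y)=G_{bi}(e)$, we have

$$\iint w(x,y)\sum_{\text{counted }e\in\gamma_{xy}}\varphi(e)\;\pi(dx)\pi(dy)=\int\varphi(e)\Lambda_w(e)\,de. \tag{3}$$

(a) Put $\varphi(u,v)=Q_t(u,v)^{2\epsilon}(f(u)-f(v))^2$. By the Cauchy–Schwarz inequality along the path,

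$$(f(x)-f(y))^2\le\|\gamma_{xy}\|_\epsilon\sum_{e\in\gamma_{xy}}\varphi(e).$$

Integrating with (3) gives $2\operatorname{Var}f\le2k_{\epsilon,t}\mathcal E_t(f)$. Hence $\lambda_t\ge1/k_{\epsilon,t}$.

(b) Let $0<\pi(A)<1$, and put $w=1$ and $\varphi=1_{A\times A^c}$. Every path from $A$ to $A^c$ has a counted edge in $A\times A^c$, so (3) gives $\pi(A)\pi(A^c)\le K_t\Phi_t(A)$. Hence $k_t\ge1/K_t$, and (2) gives $\lambda_t\ge1/(8K_t^2M_t)$.

In both cases, divide by $t$ and take the upper limit. Q.E.D.

## 3 One-Dimensional Random Walks and Diffusions

### 3.1 Random Walks on the Circle

Let $\pi$ be the uniform distribution on the circle $\mathbb R/\ell\mathbb Z$. For a measurable set $A$ and $u\in\mathbb R$, put

$$F_A(u)=\pi\{x:\ x\in A,\ x+u\notin A\}.$$

A random walk with increment $\xi$ has the flow $\Phi(A)=\mathbb E F_A(\xi)$. For a half circle $H$,

$$F_H(u)=\operatorname{dist}(u,\ell\mathbb Z)/\ell. \tag{4}$$

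**Lemma 3.1.** *For every measurable $A$ and every nonincreasing $p:(0,\ell/2]\to[0,\infty)$,*

$$\int_0^{\ell/2}F_A(u)p(u)\,du\ \ge\ \frac4\ell\,\pi(A)\pi(A^c)\int_0^{\ell/2}u\,p(u)\,du. \tag{5}$$

**Proof.** Write $F=F_A$ and $G(r)=\int_0^rF(u)\,du$. The function $F(u)=\pi(A)-\pi(A\cap(A-u))$ is even, and it is continuous because translation is continuous in $L^1$. By Fubini's theorem its mean over the circle is $\pi(A)\pi(A^c)$. So

$$G(\ell/2)=\frac\ell2\,\pi(A)\pi(A^c).$$

If the step from $x$ to $x+r$ leaves $A$, then so does the step from $x$ to $x+u$ or the step from $x+u$ to $x+r$. Thus $F(r)\le F(u)+F(r-u)$. Integrating over $u\in[0,r]$, we get

$$rG'(r)\le2G(r).$$

This says that $G(r)/r^2$ is nonincreasing. Comparing $r\le\ell/2$ with $\ell/2$ gives

$$G(r)\ge\frac2\ell\,\pi(A)\pi(A^c)\,r^2,$$

which is (5) for $p=1_{(0,r)}$. In general, $p=\int_0^\infty1_{\{p>s\}}\,ds$, and each nonempty set $\{p>s\}$ is an interval with left end point $0$. Integrating over $s$ gives (5). Q.E.D.

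**Theorem 3.2** ([19], first part of Theorem 3.10). *Consider a random walk on $\mathbb R/\ell\mathbb Z$ whose increment $\xi\in[-\ell/2,\ell/2]$ has density $p(|u|)$, with $p$ nonincreasing. Then, for a half circle $H$,*

$$h=h(H)=\frac2\ell\,\mathbb E|\xi|,\qquad k=k(H)=\frac4\ell\,\mathbb E|\xi|.$$

**Proof.** By Lemma 3.1, $\Phi(A)\ge\frac4\ell\pi(A)\pi(A^c)\,\mathbb E|\xi|$. By (4), $\Phi(H)=\mathbb E|\xi|/\ell$. Together with (1), this gives

$$\frac4\ell\,\mathbb E|\xi|\le k\le2h\le2h(H)=k(H)=\frac4\ell\,\mathbb E|\xi|.$$

Q.E.D.

### 3.2 Modulo Diffusion and Diffusion with Reflecting Boundaries

Consider the diffusions with no drift and diffusion coefficient $\sigma^2>0$ on the circle $\mathbb R/d\mathbb Z$ (the modulo diffusion) and on $[0,d]$ with reflecting boundaries. Both are reversible with respect to the uniform distribution, and we take $M_t=1$. In the numerical constants below, $\pi$ is the usual number.

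**Theorem 3.3** ([19], second part of Theorem 3.10, Theorem 3.11 and Corollary 3.13). *Put $\ell=d$ for the modulo diffusion and $\ell=2d$ for the reflecting diffusion. In both cases the $k$-condition and the $h$-condition hold, and*

$$k_0=2h_0=\frac{4\sigma}{\ell}\sqrt{\frac2\pi},\qquad c\ge\frac{h_0^2}{2}=\frac{4\sigma^2}{\pi\ell^2}.$$

*Thus $c\ge4\sigma^2/(\pi d^2)$ on the circle and $c\ge\sigma^2/(\pi d^2)$ on the interval.*

**Proof.** Let $\xi_t=\sigma\sqrt t\,Z$ with $Z$ standard normal, and let $H=[0,d/2)$. On the circle, $\Phi_t(A)=\mathbb EF_A(\xi_t)$. For a lower bound, discard the event $|\xi_t|>\ell/2$ and apply Lemma 3.1 to the normal density. For an upper bound, use $F_H(u)\le|u|/\ell$ from (4). With (1), we obtain

$$\frac4\ell\,\mathbb E\big[|\xi_t|;\,|\xi_t|\le\ell/2\big]\le k_t\le2h_t\le2h_t(H)=k_t(H)\le\frac4\ell\,\mathbb E|\xi_t|. \tag{6}$$

The reflecting diffusion is the image of the diffusion on $\mathbb R/2d\mathbb Z$ under the map $\psi(x)=\operatorname{dist}(x,2d\mathbb Z)$. So $A\subset[0,d]$ has the same measure and flow as $\psi^{-1}(A)$. Moreover, $\psi^{-1}(H)$ is a half circle. Hence (6) also holds for the reflecting diffusion, with $\ell=2d$.

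Divide (6) by $\sqrt t$ and let $t\to0$. Both ends tend to $\frac{4\sigma}\ell\mathbb E|Z|=\frac{4\sigma}\ell\sqrt{2/\pi}$, and so does every term between them. This gives $k_0$ and $h_0$. It also shows that $k_t(H)/\sqrt t\to k_0$ and $h_t(H)/\sqrt t\to h_0$, which proves both conditions. The bound on $c$ is Theorem 2.1. Q.E.D.

**Remarks.** 1. The argument in [19] uses the monotonicity of the wrapped normal density. Here only the ordinary normal density is needed.

2. The content of Theorem 3.3 lies in the exact limit constants and the two conditions, since $c$ itself is classical for these processes. For instance, for the reflecting diffusion on $[0,d]^n$, the functions $\prod_j\cos(\pi m_jx_j/d)$ with integers $m_j\ge0$ form an orthogonal basis of eigenfunctions of $P^t$. The eigenvalues are $\exp(-\pi^2\sigma^2|m|^2t/(2d^2))$, so $c=\pi^2\sigma^2/(2d^2)$. This also implies the $n$-dimensional example of [19] (Theorem 4.1), whose lower bound is at most $3(2\pi e)^{-n/2}\sigma^2/d^2$.

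## 4 Conclusion

The general limit bounds follow from the level set estimate in Theorem 2.1 and the substitution (3). The evaluation of the Cheeger's bounds in dimension one follows from the single inequality $rG'(r)\le2G(r)$.

The evaluation is short because Lemma 3.1 asks for less than a rearrangement inequality. It does not identify the best set of each given measure, and neither Cheeger's constant requires this. For the same reason, the intermediate results of [19] on arcs and finite unions of intervals are not needed, and we have not reproved them.

The function $F_A$ is subadditive on a torus of any dimension. However, our integration uses the order of the line, and we do not claim exact Cheeger's constants in higher dimensions.

## References

[1] A. Baernstein II and B.A. Taylor, Spherical rearrangements, subharmonic functions, and \*-functions in $n$-space, Duke Math. J. 43 (1976) 245-268.

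[2] J. Bourgain, H. Brezis and P. Mironescu, Limiting embedding theorems for $W^{s,p}$ when $s\uparrow1$ and applications, J. Anal. Math. 87 (2002) 77-101.

[3] X. Cabré, G. Csató and A. Mas, Periodic solutions to integro-differential equations: variational formulation, symmetry, and regularity, arXiv:2404.06462.

[4] J. Cheeger, A lower bound for the smallest eigenvalue of the Laplacian, Problems in Analysis (Princeton Univ. Press, 1970) 195-199.

[5] P. Diaconis and D. Stroock, Geometric bounds for eigenvalues of Markov chains, Ann. Appl. Probab. 1 (1991) 36-61.

[6] P. Erdős and H. Heilbronn, On the addition of residue classes mod $p$, Acta Arith. 9 (1964) 149-159.

[7] R. Friedberg and J.M. Luttinger, Rearrangement inequality for periodic functions, Arch. Rational Mech. Anal. 61 (1976) 35-44.

[8] A.R. Goswami, Revisiting Fekete's lemma, subadditive and periodic sequences, arXiv:2410.21437.

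[9] S.F. Jarner and W.K. Yuen, Conductance bounds on the $L^2$ convergence rate of Metropolis algorithms on unbounded state spaces, Adv. Appl. Probab. 36 (2004) 243-266.

[10] M. Jerrum and A. Sinclair, Approximating the permanent, SIAM J. Comput. 18 (1989) 1149-1178.

[11] G.F. Lawler and A.D. Sokal, Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality, Trans. Amer. Math. Soc. 309 (1988) 557-580.

[12] V.F. Lev, Translation invariance in groups of prime order, arXiv:0912.0721.

[13] R. Montenegro and P. Tetali, Mathematical aspects of mixing times in Markov chains, Found. Trends Theor. Comput. Sci. 1 (2006) 237-354.

[14] J.E. Olson, An addition theorem modulo $p$, J. Combin. Theory 5 (1968) 45-52.

[15] A.C. Ponce, An estimate in the spirit of Poincaré's inequality, J. Eur. Math. Soc. 6 (2004) 1-15.

[16] A. Sinclair, Improved bounds for mixing rates of Markov chains and multicommodity flow, Combin. Probab. Comput. 1 (1992) 351-370.

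[17] A. Sinclair and M. Jerrum, Approximate counting, uniform generation and rapidly mixing Markov chains, Inform. Comput. 82 (1989) 93-133.

[18] W.K. Yuen, Applications of geometric bounds to the convergence rate of Markov chains on $\mathbb R^n$, Stochastic Process. Appl. 87 (2000) 1-23.

[19] W.K. Yuen, Generalization of discrete-time geometric bounds to convergence rate of Markov processes on $\mathbb R^n$, manuscript (March 14, 2001).
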